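# Global Convergence of Deep Generalized Schrödinger Bridge on Monotone Mean-Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Generalized Schrödinger Bridge (DeepGSB) is a solver for Mean-Field Games (MFGs) whose population must reach a target distribution exactly. It trains a forward and a backward diffusion on each other's samples, using an Iterative Proportional Fitting (IPF) loss plus a Temporal Difference (TD) loss. Its convergence, even locally, was left open. We answer this question for the population version of the method with single-step TD errors. Each training stage is exactly a proximal step on the population density, followed by an IPF step. With the quadratic TD loss, the method converges on $\mathbb R^d$ **from every initial network, for every bounded monotone interaction** that is Lipschitz in the density, once the TD weight is below an explicit threshold. The interaction may be arbitrarily strong, discontinuous in the state and non-potential. For potential games the threshold is the inverse of the Lipschitz constant, and this is sharp. On the torus, an exponential TD loss gives global geometric convergence without off-policy samples. That result also covers the entropy interaction, and polarizing mean-field drifts when the entropy weight is large enough.

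## 1 Introduction

After a concert, you and everyone else head for the exit that was empty last time, and find it jammed. Next time you all try the other one. A crowd that overreacts to its own past can repeat this forever, and so can an algorithm that simulates the crowd.

A **Mean-Field Game (MFG)** [2] describes the state in which nobody wants to switch. When the population must move from a density $\mu$ to a density $\nu$, the equilibrium solves the planning problem [3]

$$
\begin{cases}
-\partial_tu+\frac12|\nabla u|^2-f\cdot\nabla u-\frac12\Delta u=F(t,x,\rho_t),\\
\partial_t\rho+\nabla\cdot(\rho(f-\nabla u))-\frac12\Delta\rho=0,\qquad \rho_0=\mu,\quad\rho_1=\nu .
\end{cases}\tag{1}
$$

Here $F$ is the interaction and $f$ is a base drift. The horizon and the diffusion are scaled to one.

Liu, Chen, So and Theodorou [1] proposed **DeepGSB** for (1) and ran it in dimension 1000. It adds a TD loss to the IPF loss of diffusion Schrödinger bridges [4]. The same combination has since been used for learned interactions [5] and on graphs [6]. Liu et al. identified the minimizers of the total loss with solutions. For the training iteration, they offered an analogy with trust-region methods and conjectured monotone improvement and local convergence.

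Existing guarantees concern other schemes (Table 1). Discretized potential games can be treated by multi-marginal Sinkhorn methods [7, 8]. Monotone games with a terminal *cost* have several convergent algorithms [9, 10, 11]. For an exact target in continuous space, the guarantees for bridge matching [12] and for the nested mean-field Sinkhorn algorithm [13] are local. Equilibria with mean-field drift exist in great generality but need not be unique [14].

**Table 1.** Guarantees for forward–backward MFG solvers.

| | exact target | continuous states | interaction | guarantee |
|---|:-:|:-:|---|---|
| Guéant [9] | ✗ | ✓ | local, monotone | convergence from a prescribed start |
| Chen [8] | ✓ | ✗ | potential | global if convex, otherwise local |
| Liu et al. [1] | ✓ | ✓ | general | minimizers are solutions |
| Eldesoukey et al. [13] | ✓ | ✓ | cooperative drift | local, under contraction conditions |
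| Inoue et al. [5] | ✓ | ✓ | nonlocal | stability of solutions under small gain |
| **This work** | ✓ | ✓ | monotone, any strength | **convergence from any start** |

In this work, we show that the trust-region analogy is an identity, with the roles of the two losses exchanged. The IPF loss supplies the objective, and the TD loss supplies the trust region. Convergence does not follow from proximal theory alone, because the constraint set moves at every stage, the metric depends on the iterate, and the learned potentials are unbounded. Our contributions are as follows.

- We find the exact form of a DeepGSB stage for every convex TD penalty (Theorem 2).
- We prove global convergence on $\mathbb R^d$ for monotone games, allowing training errors (Theorem 3). The conjectured monotone improvement holds for potential games once both marginals are matched (Proposition 4). The method can cycle just above our threshold (Proposition 5).
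- We prove global geometric convergence on the torus with entropy interaction and mean-field drift (Theorem 6).

## 2 Preliminary on DeepGSB

**Equilibria.** The substitution $\Psi=e^{-u}$, $\widehat\Psi=\rho e^u$ turns (1) into

$$
\partial_t\Psi+\tfrac12\Delta\Psi+f\cdot\nabla\Psi=V\Psi,\qquad
\partial_t\widehat\Psi=\tfrac12\Delta\widehat\Psi-\nabla\cdot(f\widehat\Psi)-V\widehat\Psi,\tag{2}
$$

with $\rho=\Psi\widehat\Psi$ and $V=F[\rho]:=F(t,x,\rho_t)$. Until Section 3.3 the state space is $\mathbb R^d$ and $f=0$. A constant drift reduces to this case in a moving frame.

Let $R$ be Brownian motion started from Lebesgue measure, and let $R^\alpha$ be Brownian motion started from $\alpha$. A *flow* is a family of probability densities indexed by $t\in[0,1]$. A path law $P$ has flow $\rho^P$, end marginals $P_0,P_1$, and energy $\mathcal E(P)=\mathrm{KL}(P\|R^{P_0})$. The set $\Pi(\alpha,\beta)$ consists of the laws with end marginals $\alpha,\beta$.

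We call $P$ a **Feynman–Kac (FK) law with potential $V$** if

$$
\frac{dP}{dR}=e^{a(X_0)+b(X_1)-AV},\qquad AV:=\int_0^1V(t,X_t)\,dt,\tag{3}
$$

where $a$, $b$ and $AV$ are finite almost everywhere. This is the path-space form of (2). An **equilibrium** is an FK law $P\in\Pi(\mu,\nu)$ with potential $F[\rho^P]$.

**Assumptions.** Let $w$ be a fixed flow, the distribution of the off-policy (replay) samples.

**(A1)** For some positive constants, $0<\mu,\nu\le C_0e^{-c_0|x|}$ and $w_t\ge c_1e^{-c_0|x|}$.

**(A2)** $F$ is bounded and measurable in $(t,x)$. For all $t$ and all densities $q,q'$,

$$
\|F(t,\cdot,q)-F(t,\cdot,q')\|_\infty\le L\|q-q'\|_1,\qquad
\int\big(F(t,x,q)-F(t,x,q')\big)(q-q')\,dx\ge0 .
$$

The game is *potential* if $F[\rho]$ is the functional derivative of some $\mathcal F(\rho)$. Its cost is then $\mathcal C(P)=\mathcal E(P)+\mathcal F(\rho^P)$.

**Lemma 1.** *Under (A1)–(A2) there is a unique equilibrium $P^\star$. Its flow satisfies $\rho^\star\le Mw$ with $M=2^dC_0c_1^{-1}e^{2\|F\|_\infty+c_0^2/8}$.*

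*Proof.* See Appendix A.3.2. Existence follows the usual Schauder argument, as in [14]. ∎

**Training stages.** A *network* is a function $Y\in C^{1,2}$ with $\partial_tY$, $\nabla Y$ and $\nabla^2Y$ bounded. Let $R^{\alpha,Y}$ be the law of $dX=\nabla Y\,dt+dB$ started from $\alpha$, and put

$$V_Y=\partial_tY+\tfrac12\Delta Y+\tfrac12|\nabla Y|^2 .$$

Suppose the current law $Q$ was simulated backward from $\nu$, and has flow $\rho$ and initial marginal $\alpha$. The IPF loss equals $\mathrm{KL}(Q\|R^{\alpha,Y})$ up to a constant [1, Lemma 1]. By Itô's formula, the conditional mean of the single-step TD error per unit time tends to $F-V_Y$, whichever policy produced the sample. The population loss is therefore

$$
\mathcal L(Y)=\mathrm{KL}(Q\|R^{\alpha,Y})+\iint\ell(V_Y-\bar F)\,m\,dx\,dt,\qquad \bar F=F[\rho],\quad m=\rho+w .\tag{4}
$$

The penalty $\ell:\mathbb R\to[0,\infty)$ is convex with $\ell(0)=0$.

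A *forward stage* fits $Y$ to (4) and outputs $R^{\mu,Y}$. A *backward stage* does the same after reversing time and exchanging $\mu$ and $\nu$. A **run** $Q^0,Q^1,\dots$ starts from the law of an arbitrary network and alternates the two stages. We write $\varepsilon_n=\mathcal L(Y)-\inf\mathcal L$ for the excess loss at stage $n$. As in the sample-only variant of [1, Sec. 4.3], the densities $\mu$ and $\nu$ are never evaluated.

## 3 Convergence of DeepGSB

### 3.1 Connection between the TD loss and trust regions

**Theorem 2 (Exact form of a stage).** *Let $Q$ have finite energy, flow $\rho$, and positive end densities $\alpha,\beta$ with finite first moments. Let $\bar F$ be bounded and $m>0$. Let $\ell^*$ be the convex conjugate of $\ell$. Then*

$$
\mathcal J(P)=\mathcal E(P)+\iint\bar F\rho^P+\iint\ell^*\Big(\frac{\rho^P-\rho}{m}\Big)m\tag{5}
$$

*has a unique minimizer $P$ on $\Pi(\alpha,\beta)$, called the proximal law. Moreover $\inf\mathcal L=\mathcal J(Q)-\mathcal J(P)$, and every network satisfies*

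$$
\mathrm{KL}(P\|R^{\alpha,Y})\le\mathcal L(Y)-\inf\mathcal L .\tag{6}
$$

*If (A1) holds and $\ell(z)=\eta z^2/2$, then $P$ is an FK law with potential*

$$
V=\bar F+\frac{\rho^P-\rho}{\eta(\rho+w)} .\tag{7}
$$

*Proof.* See Appendix A.3.3. ∎

By (6), as the excess loss tends to zero, the output of a forward stage converges in total variation to the **exact output**

$$Q^+=\frac{\mu(X_0)}{\alpha(X_0)}\,P .$$

A stage thus improves the flow with both ends frozen, and then corrects one end. Table 2 lists the resulting trust regions.

**Table 2.** TD penalties and the last term of (5).

| penalty $\ell(z)$ | trust region |
|---|---|
| $\eta z^2/2$ | $\frac1{2\eta}\iint(\rho^P-\rho)^2/m$ |
| $\eta\lvert z\rvert$ | the constraint $\lvert\rho^P-\rho\rvert\le\eta m$ |
| $(e^{\eta z}-1-\eta z)/\eta$ | $\frac1\eta\mathrm{KL}(\rho^P+w\,\Vert\,\rho+w)$ |

**Relation to earlier dualities.** Equation (7) reads $\rho^P=\rho+\eta m(V-\bar F)$. This is the multiplier update of an augmented Lagrangian method for the first equation in (1). DeepGSB performs it by simulation and never stores the multiplier.

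The duality between multiplier methods and proximal steps is classical [15, 16]. It is used in optimal transport [17] and in reinforcement learning [18, 19]. The expansion of the IPF loss in our proof underlies action matching [20], and the limit $\eta=\infty$ with $F=0$ is the optimal projection of [21]. Explicit trust regions for bridges are studied in [22]. The new difficulty here is the interplay between the proximal step and the moving marginals.

### 3.2 Global convergence with the quadratic TD loss

In this subsection we assume (A1)–(A2), take $\ell(z)=\eta z^2/2$ with $\eta>0$, and require one of the following:

$$
\text{(i) the game is potential and }\eta L<1;\qquad
\text{(ii) }8\eta L\le1\ \text{ and }\ 25M\eta L^2\le1 .\tag{8}
$$

Every monotone game satisfies (ii) for small $\eta$.

One end marginal of $Q^n$ is correct by construction. Call the other one $\alpha_n$, and its target $\bar\alpha_n\in\{\mu,\nu\}$. For $K\ge1$ define

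$$
\operatorname{tail}(q,q';K)=\max\Big\{\int(q-Kq')_+,\int(q'-Kq)_+\Big\},\qquad
\operatorname{tail}_n(K)=\operatorname{tail}(\alpha_n,\bar\alpha_n;K).
$$

For each $n$, this tends to zero as $K\to\infty$.

**Theorem 3 (Global convergence).**

*(a) Start from any network. Choose nondecreasing levels $K_n$ with $\operatorname{tail}_n(K_n)\to0$, and solve the stages accurately enough that $\sum_nK_n\sqrt{\varepsilon_n}<\infty$. Then $\|Q^n-P^\star\|_1\to0$ on path space.*

*(b) Fix a function $\vartheta$ with $\vartheta(K)\to0$ as $K\to\infty$. For every $\delta>0$ there are $N$ and $\varepsilon>0$ with the following property. Every run with $\operatorname{tail}_n\le\vartheta$ and $\varepsilon_n\le\varepsilon$ for all $n$ satisfies*

$$\sup_{n\ge N}\|Q^n-P^\star\|_1\le\delta .$$

*Proof.* See Appendix A.3.5. ∎

The tolerance in (a) can always be met, since $K_n$ can be chosen before stage $n$ is trained. Part (b) says that training errors do not accumulate. Its tail condition holds if the symmetric KL divergence between $\alpha_n$ and $\bar\alpha_n$ stays bounded. It also holds if the learned drifts are uniformly bounded.

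The proof rests on two consequences of (7), valid for any current iterate: the new potential is bounded below, and it is bounded in $L^1(w)$. These force the proximal laws to mix uniformly, so the marginal error vanishes. A compactness argument then reduces the problem to runs with both marginals correct.

Call $S^0,S^1,\ldots\in\Pi(\mu,\nu)$ a *feasible orbit* if each $S^{k+1}$ is an FK law whose potential is given by (7), with $\rho=\rho^{S^k}$ and $\bar F=F[\rho]$. By Theorem 2, exact stages started from any finite-energy law in $\Pi(\mu,\nu)$ produce one.

**Proposition 4 (Linear rate and monotone improvement).** *There are $C$ and $\theta<1$ such that every feasible orbit satisfies $\mathrm{KL}(S^k\|P^\star)\le C\theta^k$ for $k\ge1$. In case (i), also $\mathcal C(S^{k+1})\le\mathcal C(S^k)$.*

*Proof.* See Appendix A.3.4. ∎

**Proposition 5 (The threshold is sharp).** *Let $c>1$. For every sufficiently small $\eta$ there is a one-dimensional potential game satisfying (A1)–(A2) and $\eta L<c$ with the following property. Some run with zero excess loss alternates forever between two distinct laws in $\Pi(\mu,\nu)$.*

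*Proof.* See Appendix A.3.6. ∎

### 3.3 Entropy interaction and mean-field drift

We now work on the torus $\mathbb T^d$ with positive $C^1$ densities $\mu,\nu$. We use the exponential penalty of Table 2 and on-policy samples only, so $w=0$. The interaction and the drift are

$$
\lambda\log\rho+F[\rho],\qquad f[\rho]=-\nabla\mathsf W\rho,\qquad \mathsf W\rho_t(x)=\int W(x,y)\rho_t(y)\,dy,
$$

where $F$ satisfies (A2) and $W$ is smooth and symmetric. An equilibrium is now the diffusion law given by a positive continuous solution of (2) with these coefficients and end marginals $\mu,\nu$.

Each stage freezes the interaction and the drift at the current flow. The forward drift is $f+\nabla Y$, and $V_Y$ in (4) becomes $V_Y+f\cdot\nabla Y$. The backward stage uses the drift $-f+\nabla\widehat Y$ and the residual of the second equation in (2), as in [1].

Call a stage *$\varepsilon$-accurate* if it returns $Q^+$, or a network law $Q'$ with

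$$\|Q'-Q^+\|_1\le\varepsilon\qquad\text{and}\qquad\|\log(\rho^{Q'}/\rho^{Q^+})\|_\infty\le\varepsilon .$$

**Theorem 6 (Global geometric convergence).** *Suppose*

$$\lambda\ge L_W:=\|\nabla_xW\|_\infty^2+\tfrac12\|\Delta_xW\|_\infty .$$

*Then there is a unique equilibrium $P^\star$, and there is $\eta_0>0$ such that the following holds for $0<\eta\le\eta_0$. For every initial network there are $C$ and $\theta<1$ such that every run of $\varepsilon$-accurate stages, $0\le\varepsilon\le1$, satisfies*

$$\|Q^n-P^\star\|_1^2\le C(\theta^n+\varepsilon)\qquad\text{for all }n .$$

*If $W=0$, one can take $\eta_0=1/(\lambda+L^2)$. If in addition $Q^0\in\Pi(\mu,\nu)$ and the stages are exact, then*

$$
\mathrm{KL}(P^\star\|Q^{n+1})\le\frac1\eta\Big(\frac{1-\eta\lambda}{1+\eta}\Big)^n\mathrm{KL}(P^\star\|Q^0).\tag{9}
$$

*Proof.* See Appendix A.3.7. ∎

The rate in (9) does not involve the dimension, the marginals or $\|F\|_\infty$.

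**Remarks on the drift.** A gradient drift can be absorbed into the network, at the price of an extra interaction that contains $-\partial_t\mathsf W\rho$. On differences of flows with the same two end marginals, this term is skew-symmetric. It therefore drops out of the monotonicity inequality. This is why, under the hard terminal constraint, the condition on $\lambda$ does not depend on $\mu$ and $\nu$.

## 4 Examples

### 4.1 Crowd navigation

Gaussians and finite Gaussian mixtures satisfy (A1). The obstacle cost of [1] is a multiple of an indicator function and has $L=0$. Theorem 3 therefore covers their GMM task for every TD weight.

Their congestion cost is $2k*\rho$ with

$$k(z)=(1+|z|^2)^{-1}=\int_0^\infty e^{-s}e^{-s|z|^2}ds .$$

This kernel is positive definite and takes values in $[0,1]$. The game is thus monotone and potential, with $L=T$ after rescaling a horizon $T$ to one. Theorem 3 covers their S-tunnel task for $\eta<1/T$, whatever the height of the obstacles.

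### 4.2 Opinion depolarization

On the circle, $W(x,y)=-\beta\cos4\pi(x-y)$ with $\beta>0$ pulls opinions toward two antipodal camps. It is a smooth analogue of the party model used in [1]. Theorem 6 gives uniqueness and global convergence for every $\beta$, provided $\lambda\ge16\pi^2\beta^2+8\pi^2\beta$.

### 4.3 Discussion

**The TD loss removes the dependence on initialization.** With $\ell=0$, the proximal step cannot change the flow. A run started from any bridge then keeps that bridge's flow forever. With $F=0$ and any $\eta>0$, Theorem 3 recovers the classical Schrödinger bridge from every initial network. This confirms a suggestion made in [1, Sec. 3.3].

## 5 Conclusion and Limitation

A DeepGSB stage is a proximal step followed by an IPF step. On monotone games this iteration converges globally, with a sharp restriction on the TD weight in the potential case.

Our analysis is in function space and continuous time. It uses a fixed replay distribution and freezes the interaction within each stage. It does not treat multi-step targets, target networks, or the cost of reaching a given excess loss. Convergence is proved for the quadratic and exponential penalties only. Theorem 3 gives no rate from an infeasible start, and its constant $M$ can be exponential in $d$. The entropy interaction is covered only on the torus, and the original party model is outside our assumptions.

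## A Appendix

### A.1 Summary of Notation

Brackets $\langle U,\rho\rangle$ denote space-time integrals. KL divergences between flows are integrated over time. The heat kernel is $p_t$. A family of functions is *tight* if it is bounded in measure.

Put $|\xi|_*^2=\int_0^1\|\xi_t\|_1^2dt$. Assumption (A2) and the Pinsker, data processing and Cauchy–Schwarz inequalities give

$$
\begin{gathered}
|\langle F[\rho]-F[\rho'],\xi\rangle|\le L|\rho-\rho'|_*|\xi|_*,\qquad
|\rho'-\rho|_*^2\le2\iint\frac{(\rho'-\rho)^2}{\rho+w},\\
|\rho^P-\rho^{P'}|_*^2\le2\,\mathrm{KL}(\rho^P\|\rho^{P'})\le2\,\mathrm{KL}(P\|P').
\end{gathered}\tag{10}
$$

Since $R$ is reversible, statements about forward stages also apply to backward stages. Network laws have bounded drift and start from a bounded density with finite second moment. Hence they have finite energy in both time directions.

### A.2 Review of Cited Results

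**(R1) Lopsided minimax** [23, Sec. 6.2]. Let $\Lambda(P,z)$ be defined on a product of convex sets. Suppose it is concave in $z$, and convex and lower semicontinuous in $P$, with compact sublevel sets for at least one $z$. Then $\min_P\sup_z\Lambda=\sup_z\inf_P\Lambda$.

**(R2) Schrödinger system** [24, Thm. 2.1]. Let $\pi$ be a probability measure equivalent to $\alpha\otimes\beta$. If some coupling of $\alpha,\beta$ has finite entropy relative to $\pi$, then some coupling has density $e^{a(x)+b(y)}$ with respect to $\pi$, with $a,b$ finite.

**(R3) Linear parabolic equations** [25, 26]. Consider $\partial_t\psi=\frac12\Delta\psi+g\cdot\nabla\psi+g_0\psi$ on $\mathbb T^d$, with $g,g_0$ bounded and measurable. Over a time interval of length $\tau>0$, the fundamental solution lies between positive constants that depend only on $\tau$, $d$ and the bounds. Bounded solutions and their gradients satisfy uniform Hölder estimates away from the initial time. The gradient is continuous up to that time if the datum is $C^1$.

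### A.3 Proofs in Main Paper

#### A.3.1 Preliminary

The first lemma is a form of Csiszár's three-point identity [27]. The truncation in its proof is the one used in [28].

**Lemma 7.** *Let $P^\circ$ be an FK law with bounded potential $V^\circ$. Let $P'\in\Pi(\mu,\nu)$ be an FK law with potential $V'$ bounded below. Let $S\in\Pi(\mu,\nu)$ satisfy $\mathrm{KL}(S\|P^\circ)<\infty$ and $V'\in L^1(\rho^S)$. Then all terms below are finite, and*

$$
\mathrm{KL}(S\|P')+\mathrm{KL}(P'\|P^\circ)=\mathrm{KL}(S\|P^\circ)+\langle V'-V^\circ,\rho^S-\rho^{P'}\rangle .
$$

*Proof.* Write $\log(dP'/dP^\circ)=s-A(V'-V^\circ)$ with $s=a(X_0)+b(X_1)$. Then

$$
s=\log\frac{dP'}{dP^\circ}+A(V'-V^\circ)=\log\frac{dS}{dP^\circ}-\log\frac{dS}{dP'}+A(V'-V^\circ).
$$

The first expression gives $s^-\in L^1(P')$. The second, valid $S$-almost surely, gives $s^+\in L^1(S)$.

Obtain $s_K$ by clipping both $a$ and $b$ to $[-K,K]$. Then $s_K^\pm\le s^\pm$ and $s_K\to s$. The common marginals give $E_{P'}s_K=E_Ss_K$. By Fatou's lemma,

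$$E_{P'}s^++E_Ss^-\le E_{P'}s^-+E_Ss^+<\infty .$$

So $s$ is integrable under both laws, and its two means agree by dominated convergence. In each expression for $s$, all summands have an integrable part of the same sign, so each summand is integrable. Equating the two means gives the identity. ∎

Assume (A1). Let $\bar R=\mu(X_0)\nu(X_1)R$, a finite measure equivalent to $R$. On the event $\Omega_r=\{\sup_t|X_t|\le r\}$,

$$
\int_{\Omega_r}|AV|\,d\bar R\le C_r\langle|V|,w\rangle .\tag{11}
$$

Thus $A$ maps bounded subsets of $L^1(w)$ to tight families, and convergent sequences to sequences converging in measure.

Fix $D$ and a function $\vartheta(K)\to0$. Let $\mathcal K$ be the set of FK laws whose potential satisfies $V\ge0$ and $\langle V,w\rangle\le D$, and whose end marginals satisfy

$$\operatorname{tail}(P_0,\mu;\cdot)\le\vartheta,\qquad\operatorname{tail}(P_1,\nu;\cdot)\le\vartheta .$$

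Put $\omega(s)=\inf_K(Ks+\vartheta(K))$, which tends to zero with $s$. Part (c) below is analogous to the stability theorem of [29], here with varying and merely measurable potentials.

**Lemma 8.** *Write $dP/d\bar R=e^{a(X_0)+b(X_1)-AV}$ for $P\in\mathcal K$.*

*(a) These densities are uniformly integrable, and the functions $a(x)+b(y)$ are tight under $\mu\otimes\nu$.*

*(b) The flows of $\mathcal K$ are relatively compact in $L^1([0,1]\times\mathbb R^d)$.*

*(c) Suppose $P^j\in\mathcal K$, $V_j\to V$ in $L^1(w)$, and the end marginals converge in $L^1$ to $\mu,\nu$. Then $P^j$ converges in total variation to an FK law in $\Pi(\mu,\nu)$ with potential $V$.*

*(d) For each $e>0$ there is $c(e)>0$ with the following property. If $P\in\mathcal K\cap\Pi(\alpha,\nu)$ has endpoint transition kernel $\mathsf T$ and $\|\mu-\alpha\|_1\ge e$, then*

$$\|\mu\mathsf T-\nu\|_1\le\|\mu-\alpha\|_1-c(e).$$

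*Proof.* (a) Let $\alpha,\beta$ be the end marginals. For every set $E$ we have $\alpha(E)\le\omega(\mu(E))$ and $\mu(E)\le\omega(\alpha(E))$, and likewise for $\beta,\nu$.

The endpoint law has density $e^{a+b}k$ with respect to $\mu\otimes\nu$, where

$$k=p_1(x-y)\bar Z,\qquad\bar Z=E_R[e^{-AV}\mid X_0=x,X_1=y].$$

We have $\bar R(\bar Z<\kappa)\le\sqrt\kappa\,\|\bar R\|_1+\bar R(e^{-AV}<\sqrt\kappa)$. So $1/k$ is tight, by (11).

Given $\delta\in(0,1)$, move a constant from $b$ to $a$ so that $\nu(b\ge0)\ge\delta\ge\nu(b>0)$. Choose $\kappa$, uniformly over $\mathcal K$, with $\mu\otimes\nu(k<\kappa)\le\delta^2/2$. By Markov's inequality, outside a set $E_0$ with $\mu(E_0)\le2\delta$ we have

$$\int k(x,y)e^{b(y)}\nu(dy)\ge\kappa\delta/2\qquad\text{and}\qquad\alpha(x)/\mu(x)\le1/\delta .$$

Since $e^a\int ke^b\,d\nu=\alpha/\mu$, it follows that $e^a\le C_\delta:=2/(\kappa\delta^2)$ outside $E_0$. Hence

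$$
dP/d\bar R\le C_\delta\quad\text{outside an event of $P$-probability at most }2\omega(2\delta),\tag{12}
$$

namely $\{X_0\in E_0\}\cup\{b(X_1)>0\}$. This proves uniform integrability.

For the lower bounds, observe that

$$\alpha(e^a<s)\le s\|\bar R\|_1+\omega(\delta),\qquad\beta(e^b<s)\le sC_\delta\|\bar R\|_1+\omega(2\delta).$$

For small $s$ depending only on $\delta$, both $\mu(e^a<s)$ and $\nu(e^b<s)$ are therefore at most $\omega(\delta+\omega(2\delta))$. The sum $a+b$ does not depend on the normalization, so it is tight.

(b) By (12), it suffices to treat the flows of measures $P'\le C_\delta\bar R$. Their mass outside a large ball $B_r$ is uniformly small. On $[0,1]\times B_r$ the flow equals $A^*(dP'/dR)$, where $A:L^2([0,1]\times B_r)\to L^2(R)$. The densities $dP'/dR$ are bounded in $L^2(R)$.

The operator $A^*A$ has kernel $p_{|t-s|}(x-y)$. Its part with $|t-s|\ge\tau$ is Hilbert–Schmidt, and the rest has norm at most $2\tau$ by Schur's test. Hence $A^*$ is compact, which proves (b).

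(c) Normalize $b_j$ to have median zero under $\nu$. Then $a_j$ and $b_j$ are separately tight, by (a) and independence under $\mu\otimes\nu$. Let $Z_j=dP^j/d\bar R$, and put $s=(a_i-a_j)(X_0)$ and $s'=(b_j-b_i)(X_1)$. Then

$$\log(Z_i/Z_j)=s-s'+\xi,\qquad \xi=A(V_j-V_i)\to0\text{ in measure as }i,j\to\infty .$$

Consider $\Xi=(\arctan s-\arctan s')(Z_i-Z_j)$. Its integral tends to zero because the marginals converge. Where $\Xi<0$ we have $|s-s'|\le|\xi|$, so $\Xi^-\le\min(\pi,|\xi|)(Z_i+Z_j)$. This tends to zero in $L^1(\bar R)$ by uniform integrability. Hence $\Xi\to0$ in $L^1(\bar R)$.

On the set where $|s|,|s'|,|\log Z_j|\le K$, $|\xi|\le\delta/2$ and $|s-s'|\ge\delta$, the function $\Xi$ exceeds a positive constant. By tightness, $s-s'\to0$ in measure. Thus $a_j(x)+b_j(y)$ is Cauchy in measure. Its limit has the form $a(x)+b(y)$, by Fubini's theorem along an almost everywhere convergent subsequence. Uniform integrability gives convergence of $Z_j$ in $L^1$.

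(d) The kernel $\mathsf T$ has density $g(x,y)=e^{a+b}k\,\mu/\alpha$ with respect to $\nu$. By (a), $1/g$ is tight. Choose $K$ with $\vartheta(K)\le e/4$, and put $v_\pm=\min\{(\mu-\alpha)_\pm,K\mu\}$. Both have mass at least $e/4$.

Choose $\kappa$ with $\mu\otimes\nu(g<\kappa)\le e/(16K)$. For $y$ in a set of $\nu$-measure at least $1/2$, we have $\mu(g(\cdot,y)<\kappa)\le e/(8K)$. For such $y$,

$$\int v_\pm(x)g(x,y)\,dx\ge\kappa e/8 .$$

So the images of $(\mu-\alpha)_+$ and $(\mu-\alpha)_-$ under $\mathsf T$ overlap in mass at least $\kappa e/16$. Since $\alpha\mathsf T=\nu$, we may take $c(e)=\kappa e/8$. ∎

#### A.3.2 Proof of Lemma 1

**Existence and uniqueness.** The mixture of Brownian bridges over $\mu\otimes\nu$ has finite energy. By (R2), each bounded potential therefore has an FK law in $\Pi(\mu,\nu)$. By Lemma 7 this law is unique and has finite energy.

Map a flow $q$ to the flow of the FK law with potential $F[q]$. Adding a constant makes these potentials nonnegative. By Lemma 8(b,c), the map is continuous in $L^1$ and has relatively compact range. Schauder's theorem gives an equilibrium. For two equilibria, Lemma 7 with $S=P^\circ$ and monotonicity show that their symmetric KL divergence is at most zero.

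**Density bound.** There is a measure $\bar P=g_0(X_0)g_1(X_1)R$ with $\bar P\le P^\star\le e^{2\|F\|_\infty}\bar P$. Fix $z$ and $0<t<1$, and put $s=t(1-t)$. Let $\bar\rho$ be the density of $\bar P$ at $(t,z)$.

Given $X_t=z$, the endpoints are independent, with densities $\hat g_0\propto g_0\,p_t(z-\cdot)$ and $\hat g_1\propto g_1\,p_{1-t}(\cdot-z)$. Their means $\bar x,\bar y$ are finite, because $p_1*g_0$ and $p_1*g_1$ are finite somewhere. We use the identity

$$p_t(z-x)\,p_{1-t}(y-z)=p_1(y-x)\,p_s((1-t)x+ty-z).$$

Together with Jensen's inequality for the convex function $1/p_s$, it gives

$$
\mu(x)\ge\bar\rho\,\hat g_0(x)\int\frac{\hat g_1(y)\,dy}{p_s((1-t)x+ty-z)}\ge\frac{\bar\rho\,\hat g_0(x)}{p_s((1-t)x+t\bar y-z)} .
$$

The last denominator is $(1-t)^{-d}$ times a Gaussian density $\gamma$ in $x$. Put $\xi=(1-t)\bar x+t\bar y-z$. Comparing means gives $\mathrm{KL}(\hat g_0\|\gamma)\ge|\xi|^2/(2s)\ge2|\xi|^2$. Taking logarithms and integrating against $\hat g_0$, we obtain

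$$\log\bar\rho+2|\xi|^2\le\log C_0-c_0|\bar x|-d\log(1-t).$$

The same holds with $\bar y$ and $t$ in place of $\bar x$ and $1-t$. Averaging the two bounds with weights $1-t$ and $t$,

$$\log\bar\rho\le\log(2^dC_0)-c_0|z+\xi|-2|\xi|^2\le\log(2^dC_0)-c_0|z|+c_0^2/8 .$$

This gives $\rho^\star\le Mw$. ∎

#### A.3.3 Proof of Theorem 2

By the Girsanov and Itô formulas, $dR^{\alpha,Y}/dR^\alpha=\exp(Y_1(X_1)-Y_0(X_0)-AV_Y)$. So for every $S\in\Pi(\alpha,\beta)$ of finite energy,

$$\mathrm{KL}(S\|R^{\alpha,Y})=\mathcal E(S)+\int Y_0\alpha-\int Y_1\beta+\langle V_Y,\rho^S\rangle .$$

Subtract this from the same formula for $Q$. With $z=V_Y-\bar F$ and $s=(\rho^S-\rho)/m$, we obtain, whenever $\mathcal J(S)<\infty$,

$$
\mathcal L(Y)=\mathcal J(Q)-\mathcal J(S)+\mathrm{KL}(S\|R^{\alpha,Y})+\iint\big[\ell(z)+\ell^*(s)-zs\big]m .\tag{13}
$$

The last two terms are nonnegative, so $\inf\mathcal L\ge\mathcal J(Q)-\inf\mathcal J$.

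For the converse, take smooth compactly supported $b(x)$ and $U(t,x)$. For finite-energy $S$ with $S_0=\alpha$, put

$$\Lambda(S;b,U)=\mathcal E(S)+\int b\,(\beta-S_1)+\langle U,\rho^S-\rho\rangle-\iint\ell(U-\bar F)m .$$

The terms involving $U$ are continuous under bounded almost everywhere convergence. The supremum over smooth $U$ therefore equals the supremum over bounded measurable $U$, which is computed pointwise by truncation. Thus $\sup_{b,U}\Lambda$ equals $\mathcal J(S)-\langle\bar F,\rho\rangle$ if $S_1=\beta$, and is infinite otherwise.

Next let

$$Y(t,x)=\log E_R\Big[e^{b(X_1)-\int_t^1U(s,X_s)\,ds}\,\Big|\,X_t=x\Big].$$

This is a network with $V_Y=U$ and $Y_1=b$. The Gibbs variational principle gives $\inf_S\Lambda=\mathcal E(Q)-\mathcal L(Y)$.

Relative entropy has weakly compact sublevel sets, so (R1) applies. It gives a minimizer $P$ and the identity $\inf\mathcal L=\mathcal J(Q)-\mathcal J(P)$. Strict convexity gives uniqueness, and (13) with $S=P$ gives (6).

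For the quadratic penalty, the last term of (13) with $S=P$ is $\frac\eta2\iint(V_Y-V)^2m$, where $V$ is given by (7). Along a minimizing sequence $Y^j$ we therefore have $R^{\alpha,Y^j}\to P$ in total variation and $V_{Y^j}\to V$ in $L^1(w)$. By (11), along a subsequence,

$$\alpha(X_0)\,e^{-Y^j_0(X_0)}\,e^{Y^j_1(X_1)}\longrightarrow e^{AV}\,\frac{dP}{dR}\qquad R\text{-a.e.}$$

A finite nonzero almost everywhere limit of products is a product, by Fubini's theorem. Its factors are positive because $\alpha,\beta>0$. This is (3). ∎

#### A.3.4 Proof of Proposition 4

Consider a step $S\to S'$ with flows $\rho,\rho'$. Put

$$
r=\frac{\rho'+w}{\rho+w},\qquad\chi=\iint\frac{(\rho'-\rho)^2}{\rho+w},\qquad G=\mathrm{KL}(S\|P^\star),\qquad H=\mathrm{KL}(\rho^\star+w\|\rho+w),
$$

and define $G',H'$ likewise. The potential of $S'$ is $V'=F[\rho]+(r-1)/\eta$. Since $\langle r,\rho+w\rangle=2$, it is integrable against $\rho$ and $\rho^\star$. Lemma 7, with $P^\star$ as both reference and test law, gives

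$$
\eta\big(G'+\mathrm{KL}(P^\star\|S')\big)=\langle r-1,\rho^\star-\rho'\rangle+\eta\langle F[\rho]-F[\rho^\star],\rho^\star-\rho'\rangle .\tag{14}
$$

The right side is at most $2M+4\eta\|F\|_\infty$. Also $H'\le\mathrm{KL}(P^\star\|S')$, by the log-sum inequality. So $G$ and $H$ are bounded for $k\ge1$, uniformly over orbits.

**First inequality.** We have $\langle r-1,\rho'+w\rangle=\chi$ and $\langle\log r,\rho^\star+w\rangle=H-H'$. Moreover,

$$r-1-\log r\le\frac{(r-1)^2}{r},\qquad\frac{\rho^\star+w}{r}\le(1+M)(\rho+w).$$

Hence $\langle r-1,\rho^\star-\rho'\rangle\le H-H'+M\chi$. By monotonicity and (10), the last bracket in (14) is at most

$$\langle F[\rho]-F[\rho'],\rho^\star-\rho'\rangle\le2L\sqrt{\chi G'} .$$

Therefore

$$
(1+\eta)H'+\eta G'\le H+M\chi+2\eta L\sqrt{\chi G'} .\tag{15}
$$

**Second inequality.** Lemma 7 with reference $P^\star$ and test law $S$ gives

$$
G'+\chi/\eta\le G+\langle F[\rho]-F[\rho^\star],\rho-\rho'\rangle\le G+2L\chi+2L\sqrt{\chi G'} .\tag{16}
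$$

**Case (ii).** Add $4M\eta$ times (16) to (15). Since $M\ge1$, the square-root terms total at most

$$10M\eta L\sqrt{\chi G'}\le\tfrac\eta2G'+50M^2\eta L^2\chi .$$

By (8), the coefficient of $\chi$ on the right is at most $4M$, which is its coefficient on the left. Thus

$$(1+\eta)H'+(4M+\tfrac12)\eta G'\le H+4M\eta G,$$

and $H+4M\eta G$ contracts geometrically.

**Case (i).** Lemma 7 with reference $R^\mu$ shows that $S^k$ has finite energy for $k\ge1$. It also gives, for finite-energy $S$,

$$\mathcal G:=\mathcal C(S)-\mathcal C(P^\star)=G+\mathcal F(\rho)-\mathcal F(\rho^\star)-\langle F[\rho^\star],\rho-\rho^\star\rangle .$$

By (A2) and (10), $G\le\mathcal G\le(1+L)G$. The first inequality in (16) yields

$$\mathcal G'-\mathcal G\le-\chi/\eta+\mathcal F(\rho')-\mathcal F(\rho)-\langle F[\rho],\rho'-\rho\rangle\le-(1/\eta-L)\chi .$$

This is the monotone improvement.

In (15), use $2\eta L\sqrt{\chi G'}\le\frac\eta2G'+2\eta L^2\chi$. With $c=\eta(M+2\eta L^2)/(1-\eta L)$, we get

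$$(1+\eta)H'+\Big(c+\frac\eta{2(1+L)}\Big)\mathcal G'\le H+c\,\mathcal G .$$

So $H+c\,\mathcal G$ contracts geometrically. ∎

#### A.3.5 Proof of Theorem 3

We prove (b) first. Let $P^n$ be the proximal law at stage $n$, and let $e_n=\|\alpha_n-\bar\alpha_n\|_1$.

After adding $\|F\|_\infty+1/\eta$, the potential (7) is nonnegative, and its integral against $w$ is at most $2\|F\|_\infty+2/\eta$. So all $P^n$, in all runs considered, belong to one class $\mathcal K$.

**Step 1: the marginal error becomes small.** In a forward stage with $\alpha=\alpha_n$, let $\Delta(x)\le2$ be the $L^1$ distance between the fitted path law and $P^n$, both conditioned on $X_0=x$. By (6) and Pinsker's inequality, $\int\Delta\,\alpha\le\sqrt{2\varepsilon}$. Hence $\int\Delta\,\mu\le K\sqrt{2\varepsilon}+2\vartheta(K)$ for every $K$.

So $Q^{n+1}$ is within $\zeta:=2\omega(\sqrt\varepsilon)$ of the exact output. Markov kernels do not increase $L^1$ distance, and Lemma 8(d) gives, for every $e>0$,

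$$
e_{n+1}\le e_n-c(e)\mathbf 1_{\{e_n\ge e\}}+\zeta,\qquad\|Q^{n+1}-P^n\|_1\le e_n+\zeta .\tag{17}
$$

If $\zeta\le\min\{e,c(e)/2\}$, then $e_n\le2e$ for all $n>4/c(e)$.

**Step 2: reduction to feasible orbits.** Suppose (b) fails for some $\delta$. Then there are runs indexed by $j$, with error bounds tending to zero, and times $n_j\to\infty$, such that

$$\|Q^{j,n_j+1}-P^\star\|_1>\delta .$$

By Step 1, for each fixed $k\ge0$ the marginal error at time $n_j-k$ tends to zero. By Lemma 8(b) and a diagonal argument, we may assume that the flow of $P^{j,n_j-k}$ converges in $L^1$ to a flow $q^{-k}$, for every $k\ge0$. By (17), the flow of $Q^{j,n_j-k}$ converges to $q^{-k-1}$.

The ratio $w/(\rho+w)$ is bounded by one and converges in measure when $\rho$ does. So the potentials (7) converge in $L^1(w)$ to

$$F[q^{-k-1}]+\frac{q^{-k}-q^{-k-1}}{\eta(q^{-k-1}+w)} .$$

By Lemma 8(c), $P^{j,n_j-k}$ converges to an FK law $S^{-k}\in\Pi(\mu,\nu)$ with this potential and with flow $q^{-k}$.

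Thus $S^0$ is the end of arbitrarily long feasible orbits. The estimate of Proposition 4 is proved step by step, so it applies to each of them and forces $S^0=P^\star$. By (17), $Q^{j,n_j+1}\to P^\star$, a contradiction. This proves (b).

**Step 3: proof of (a).** Let $\mathsf T^Y$ be the transition kernel of the fitted forward network. By (6), $\|\alpha\mathsf T^Y-\nu\|_1\le\sqrt{2\varepsilon_n}$. Markov kernels do not increase the tail function, so

$$\operatorname{tail}_{n+1}(K)\le\operatorname{tail}_n(K)+K\sqrt{2\varepsilon_n} .$$

For $n\ge k$ it follows that

$$\operatorname{tail}_n(K_k)\le\operatorname{tail}_k(K_k)+\sum_{i\ge k}K_i\sqrt{2\varepsilon_i}.$$

The right side tends to zero as $k\to\infty$. Each of the finitely many earlier tails also tends to zero in $K$. Hence $\vartheta:=\sup_n\operatorname{tail}_n$ tends to zero. Since $\varepsilon_n\to0$, part (b) applied to the run from a late stage onward gives the claim. ∎

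#### A.3.6 Proof of Proposition 5

Take $\mu=\nu=w_t=\gamma:=\frac12\operatorname{sech}^2x$, which satisfies (A1). Choose an odd $\varphi\in C_c^\infty$ with $|\varphi|\le1$ and $\int\varphi^2\gamma>1/c$. Put $s_t=\sin\pi t$ and $\Gamma(x)=\int_{-\infty}^x\varphi\gamma$, which has compact support. For $|\epsilon|\le1/2$ define

$$
\rho^\epsilon=\gamma(1+\epsilon s_t\varphi),\qquad\Sigma^\epsilon=-\int_0^x\frac{\epsilon\dot s_t\Gamma}{\rho^\epsilon},\qquad Y^\epsilon=\tfrac12\log\rho^\epsilon+\Sigma^\epsilon,\qquad\widehat Y^\epsilon=\tfrac12\log\rho^\epsilon-\Sigma^\epsilon .
$$

Then $\partial_t\rho^\epsilon+\partial_x(\rho^\epsilon\partial_x\Sigma^\epsilon)=0$. So $Y^\epsilon$ and $\widehat Y^\epsilon$ are the forward and backward networks of one law $P^\epsilon\in\Pi(\gamma,\gamma)$ with flow $\rho^\epsilon$. In both directions its potential is the bounded function

$$V^\epsilon=\partial_t\Sigma^\epsilon+\tfrac12(\partial_x\Sigma^\epsilon)^2+\frac{\partial_x^2\sqrt{\rho^\epsilon}}{2\sqrt{\rho^\epsilon}} .$$

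At $t=0$ and $t=1$ we have $s_t=\ddot s_t=0$, and $V^\epsilon$ is even in $\epsilon$. The derivative $\partial_\epsilon\partial_tV^\epsilon$ is bounded. Hence $|V^\epsilon-V^{-\epsilon}|\le C_\varphi|\epsilon|s_t$.

Fix a small $\epsilon>0$ and write $\pm$ for $\pm\epsilon$. Define

$$F_\pm=V^\mp-\frac{\rho^\mp-\rho^\pm}{\eta(\rho^\pm+\gamma)},\qquad\psi_t=\frac{\eta(F_+-F_-)}{2\epsilon s_t}=\frac{\varphi}{1-\epsilon^2s_t^2\varphi^2/4}+\frac{\eta(V^--V^+)}{2\epsilon s_t}.$$

Then $\|\psi_t-\varphi\|_\infty\le\epsilon^2+C_\varphi\eta$. Set

$$F(t,x,q)=F_-(t,x)+\frac{\psi_t(x)\int\psi_t\,(q-\rho_t^-)}{\eta\int\psi_t\varphi\gamma} .$$

For small $\epsilon$ and $\eta$, this interaction is bounded and is the derivative of a convex quadratic functional. It satisfies (A2) with

$$\eta L=\sup_t\frac{\|\psi_t\|_\infty^2}{\int\psi_t\varphi\gamma}<c .$$

By construction, $F[\rho^\pm]=F_\pm$. Take $Q=P^\pm$, $S=P^\mp$ and $Y=Y^\mp$ in (13). Both nonnegative terms vanish, so $Y^\mp$ minimizes the loss. The same holds for $\widehat Y^\mp$ in the backward stage. The run therefore alternates between $P^+$ and $P^-$. ∎

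#### A.3.7 Proof of Theorem 6

Write $[U]=\sup_t\operatorname{osc}_xU(t,\cdot)$ and $\kappa=1/\eta-\lambda$. Our choice of $\eta_0$ in Step 5 ensures $\kappa\ge0$.

**Step 1: absorbing the drift.** Suppose the current law has a continuous forward drift $v$, and put $\Phi=\mathsf W\rho$. Then

$$
\partial_t\Phi_t(x)=\int\big(\tfrac12\Delta_yW+v\cdot\nabla_yW\big)\rho_t(y)\,dy,\tag{18}
$$

so $\Phi$ is a network. The same is true for a continuous backward drift.

Multiply $\Psi$ by $e^{-\Phi}$ and $\widehat\Psi$ by $e^{\Phi}$. This turns (2), with drift $-\nabla\Phi$ and potential $V$, into the driftless system with potential $V+V_{-\Phi}$. Replacing $Y$ by $Y-\Phi$ and $\widehat Y$ by $\widehat Y+\Phi$ therefore turns both stages into driftless stages with

$$
\bar F=\lambda\log\rho+F_1[\rho]-\partial_t\mathsf W\rho,\qquad F_1[\rho]:=F[\rho]+\tfrac12|\nabla\mathsf W\rho|^2-\tfrac12\Delta\mathsf W\rho .
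$$

The proofs of (5) and (6) apply unchanged on the torus. Note that $F_1-F$ is $L_W$-Lipschitz in the sense of (A2).

**Step 2: an oscillation bound.** Let $(\Psi,\widehat\Psi)$ be a positive solution of (2) with bounded $V$, drift $f[q]$ for some flow $q$, and end marginals $\alpha,\beta$. Fix $\tau\le1/2$.

The Feynman–Kac formula and (R3) give a constant $c(\tau)$, depending also on $d$ and $W$, such that $h:=c(\tau)+\tau[V]$ satisfies

$$\operatorname{osc}\log\Psi_t\le h\quad(t\le1-\tau),\qquad\operatorname{osc}\log\Psi_t\le\operatorname{osc}\log\Psi_1+h\quad(t\ge1-\tau).$$

The time-reversed bounds hold for $\widehat\Psi$. Since $\Psi_1=\beta/\widehat\Psi_1$ and $\widehat\Psi_0=\alpha/\Psi_0$,

$$
[\log\Psi]\le\operatorname{osc}\log\beta+2h,\qquad[\log\widehat\Psi]\le\operatorname{osc}\log\alpha+2h .\tag{19}
$$

**Step 3: existence.** Consider the closed convex set of flows $q$ with $[\log q]\le D$. Map $q$ to the flow $\Psi\widehat\Psi$ of (2) with the prescribed end marginals. By (R2) and (R3) this flow exists, and it is unique because two solutions have zero symmetric KL divergence. We use two choices of coefficients:

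- for the equilibrium, the drift $f[q]$ and $V=\lambda\log q+F[q]$;
- for a stage with current flow $\rho$, the drift $f[\rho]$ and $V=\lambda\log\rho+F[\rho]+\eta^{-1}\log(q/\rho)$.

In both cases $[V]\le C(1+D)$. By (19), choosing $\tau$ small and then $D$ large makes the set invariant. After normalization, $\log\Psi$ and $\log\widehat\Psi$ are uniformly bounded. By (R3) the range is relatively compact in $L^1$, and limits solve the limiting linear system. Uniqueness for that system gives continuity, and Schauder's theorem gives a fixed point.

By (R3) and the boundary relations, both factors have continuous gradients on $[0,1]\times\mathbb T^d$. Inductively, every iterate has a continuous drift, a positive continuous flow and $C^1$ end densities.

Let $P$ be the fixed point for a stage, with flow $\tilde\rho$. By Step 1 it is an FK law with bounded potential $U=\bar F+\eta^{-1}\log(\tilde\rho/\rho)$. Every competitor $S$ in (5) satisfies

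$$\mathcal E(S)-\mathcal E(P)=\mathrm{KL}(S\|P)-\langle U,\rho^S-\tilde\rho\rangle .$$

The other terms of (5) are convex with derivative $U$ at $\tilde\rho$. Hence $P$ is the proximal law.

**Step 4: uniform bounds.** Let $N_n=[\log\rho^{Q^n}]$, and consider a forward stage. By (19),

$$[\log\tilde\rho]\le C+N_n+4h,\qquad[V]\le C+\eta^{-1}\big([\log\tilde\rho]+N_n\big).$$

Take $\tau=\min\{1/2,\eta/40\}$. Then $h\le C+N_n/20+h/10$, so $h\le C+N_n/18$.

The exact output keeps $\Psi$ and restarts $\widehat\Psi$ from $\mu/\Psi_0$. The oscillation of its log-density is at most $\operatorname{osc}\log\mu+\operatorname{osc}\log\nu+4h$. Therefore

$$N_{n+1}\le C+N_n/4 .$$

So $N_n$, $\|V\|_\infty$ and the oscillations in (19) are bounded along the run. By (R3), the transition densities of the proximal laws are bounded below by some $c>0$. Hence

$$
e_{n+1}\le(1-c)e_n+\varepsilon,\qquad\|Q^{n+1}-P\|_1\le e_n+\varepsilon .\tag{20}
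$$

**Step 5: contraction.** Let $\rho$ be the flow of $Q^n$, and put $\xi=\tilde\rho-\rho^\star$. Write

$$
\begin{gathered}
G=\mathrm{KL}(P\|P^\star),\qquad G^\dagger=\mathrm{KL}(P^\star\|P),\\
H_n=\mathrm{KL}(\rho^\star\|\rho),\qquad\tilde H=\mathrm{KL}(\rho^\star\|\tilde\rho),\qquad I=\mathrm{KL}(\tilde\rho\|\rho).
\end{gathered}
$$

Integrate $\log(dP/dP^\star)$ against $P-P^\star$, using the driftless form. By Step 4, the endpoint terms are at most $Ce_n$. Since $\langle\log(\tilde\rho/\rho),\xi\rangle=I+\tilde H-H_n$, we obtain

$$
\begin{aligned}
G+G^\dagger\le{}&\kappa(H_n-\tilde H-I)-\lambda\langle\log(\tilde\rho/\rho^\star),\xi\rangle\\
&-\langle F_1[\rho]-F_1[\rho^\star],\xi\rangle+\langle\partial_t\mathsf W(\rho-\rho^\star),\xi\rangle+Ce_n .
\end{aligned}\tag{21}
$$

By Pinsker's inequality, $\langle\log(\tilde\rho/\rho^\star),\xi\rangle\ge|\xi|_*^2$. By monotonicity of $F$,

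$$-\langle F_1[\rho]-F_1[\rho^\star],\xi\rangle\le L_W|\xi|_*^2+(L+L_W)|\tilde\rho-\rho|_*|\xi|_* .$$

The term $L_W|\xi|_*^2$ is absorbed because $\lambda\ge L_W$.

The flows $\tilde\rho$ and $\rho$ agree at $t=0$ and $t=1$, and $W$ is symmetric. Integrating by parts in time,

$$\langle\partial_t\mathsf W(\rho-\rho^\star),\xi\rangle=\tfrac12\Big[\int\xi_t\,\mathsf W\xi_t\Big]_{t=0}^{t=1}+\langle\tilde\rho-\rho,\partial_t\mathsf W\xi\rangle .$$

The boundary term is at most $Ce_n$.

Let $v,v^\star$ be the forward drifts of $P,P^\star$. By (18),

$$\|\partial_t\mathsf W\xi_t\|_\infty\le\big(\tfrac12\|\Delta_xW\|_\infty+\|\nabla_xW\|_\infty\|v^\star\|_\infty\big)\|\xi_t\|_1+\|\nabla_xW\|_\infty\int|v-v^\star|\tilde\rho_t .$$

By Girsanov's theorem, $\iint|v-v^\star|^2\tilde\rho\le2G$. Set

$$L_\star=L+L_W+\tfrac12\|\Delta_xW\|_\infty+\|\nabla_xW\|_\infty(1+\|v^\star\|_\infty),\qquad\eta_0=\frac1{\lambda+L_\star^2}.$$

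By (10), the remaining cross terms in (21) are at most $2L_\star\sqrt{IG}\le G+L_\star^2I$. For $\eta\le\eta_0$ we have $\kappa\ge L_\star^2$, and so

$$
G^\dagger+\kappa\tilde H\le\kappa H_n+Ce_n .\tag{22}
$$

**Step 6: conclusion.** We have $\tilde H\le G^\dagger$, and all flows are bounded above and below. Thus (20) and (22) give

$$H_{n+1}\le\frac\kappa{1+\kappa}H_n+C(e_n+\varepsilon).$$

Together with (20), this shows that $e_n+H_n\le C(\theta^n+\varepsilon)$ for some $\theta<1$. Finally,

$$\|Q^{n+1}-P^\star\|_1\le\varepsilon+e_n+\sqrt{2G^\dagger},$$

and (22) gives the stated bound.

Any other equilibrium is its own proximal law. For it, $\tilde H=H_n$ and $e_n=0$, so (22) gives $G^\dagger=0$. This proves uniqueness.

If $W=0$, then $L_\star=L$. For exact stages from a feasible start, $e_n=0$ and $Q^{n+1}=P$. In (21) we may then keep the entropy term, using $\langle\log(\tilde\rho/\rho^\star),\xi\rangle\ge\tilde H$. This gives

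$$\mathrm{KL}(P^\star\|Q^{n+1})+(\kappa+\lambda)H_{n+1}\le\kappa H_n .$$

Hence $H_{n+1}\le\frac{1-\eta\lambda}{1+\eta}H_n$. Since $\kappa\le1/\eta$ and $H_0\le\mathrm{KL}(P^\star\|Q^0)$, inequality (9) follows. ∎
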